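\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\betas}{\beta^*}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\tbeta}{\tilde\beta}
\newcommand{\htheta}{\hat\theta}
\newcommand{\bmu}{\bar\mu}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Averaging heterogeneous sparse regressions:\\
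optimal rates for any number of machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ machines holds $n$ samples from its own $p$-dimensional linear model. The models share a support of size $s$, but have different, unknown coefficients and design covariances. For $p\ge s^{2+\varepsilon}$ we find the minimax rates for the average coefficient vector, for every $m$. The limit $m\lesssim n/(s^2\log p)$ known for averaged debiased lassos disappears. When $n\gtrsim s$, the average can be estimated in $\ell_2$ norm as well as if all the samples came from one model. A single coefficient can be estimated at rate $(mn)^{-1/2}$ if and only if $n\gtrsim s^2\log p\,(1+\frac{\log p}{m})$. Our main estimator debiases recursively and runs in time $\exp(\tilde O(1+s^2/n))$. Lower bounds for low-degree polynomials and for statistical queries match this exponent up to logarithms.
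\end{abstract}

\section{Introduction}

The cheapest way to combine $m$ datasets is to fit a model to each and average the fits. In high-dimensional regression the fits are regularized, and their bias survives the averaging. For this reason \citet{lee2015} and \citet{battey2018} proposed to average \emph{debiased} lasso estimators. With $n$ samples per machine, $N=mn$ samples in all, $p$ predictors and $s$ nonzero coefficients, the $\ell_\infty$ error of their estimator is at most of order
\begin{equation}
\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\frac{s\log p}{n}.
\label{eq:old}
\end{equation}
The second term does not decrease with $m$. The bound therefore gives the centralized rate only when $m\lesssim n/(s^2\log p)$, and root-$N$ confidence intervals only when $m\ll n/(s\log p)^2$.

If all the machines have the same coefficients, this limit is only a matter of communication. Pooling the data removes it, and so do a few rounds of exchanging gradients \citep{wang2017,jordan2019}. In meta-analysis and multi-site studies, however, dataset $k$ has its own coefficients $\beta_k$ and its own design covariance $\Sigma_k$, and the target is the average effect $\betas=\frac1m\sum_k\beta_k$. Pooled least squares aims at $(\sum_k\Sigma_k)^{-1}\sum_k\Sigma_k\beta_k$, which in general is neither sparse nor equal to $\betas$. Averaging still aims at the right target. In low dimensions it gives the mean group estimator of panel data analysis \citep{chamberlain1992,pesaran1995}, which needs no limit on $m$. In high dimensions the bound \eqref{eq:old} carries over with the same proof, and the limit on $m$ comes with it.

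The usual way to link such datasets is to assume that the $\beta_k$ share a support. The group lasso then estimates them with mean squared error $s(m+\log p)/N$ \citep{lounici2011}. Debiased group-penalized estimators were studied by \citet{mitra2016} and \citet{liu2021}, and by \citet{bellec2021} for a design common to all the datasets. \citet{cai2022} and \citet{maity2022} aggregate local summaries under other forms of heterogeneity. As far as we know, when the covariances are different and unknown, every existing guarantee for $\betas$ contains a term of order at least $s/n$, even if the estimator sees all the data. The model has $ms$ free coefficients, each estimable only to within $n^{-1/2}$. One might therefore suspect that this term is an incidental parameter bias that no method avoids.

We show that it can be avoided, and we determine what replaces it. The minimax error for one coefficient of $\betas$ is of order
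\begin{equation}
\frac1{\sqrt N}+\rho,\qquad\text{where}\quad
\rho:=\frac{s\sqrt{(m+\log p)\log p}}{N}.
\label{eq:rho}
\end{equation}
The minimax $\ell_\infty$ error is $(\frac{\log p}{N})^{1/2}+\rho$, and the minimax $\ell_2$ error is $(\frac{s\log p}{N})^{1/2}$, the rate of the centralized lasso on homogeneous data. These rates are sharp up to constants for every $m$ (Theorem~\ref{thm:minimax}). The key idea is that the bias of the averaged debiased estimator is itself a weighted average of the $\beta_k$, with known weights. It can be estimated by averaging and thresholding again, and so can the bias of that estimate (Theorem~\ref{thm:main}).

Heterogeneity does have a price, and it falls on the local sample size. The centralized $\ell_2$ rate is unattainable when $n\ll s$. It is attainable in polynomial time when $n$ exceeds $s^2$ by a polynomial factor and $m$ or $p$ is polynomial in $n$. In between, it is attainable in time $\exp(\tilde O(1+s^2/n))$, where $\tilde O$ hides powers of $\log(Np)$. Two standard restricted models of computation cannot improve this exponent (Theorem~\ref{thm:hard}).

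\section{Background on the model and on debiasing}

Machine $k\in[m]$ observes $X_k\in\reals^{n\times p}$ and
\[
y_k=X_k\beta_k+\epsilon_k .
\]
All the designs and noise vectors are independent. We assume
\begin{enumerate}
\item[(A1)] the rows of $X_k$ are independent $\mathcal N(0,\Sigma_k)$ vectors, and the eigenvalues of $\Sigma_k$ lie in $[1/M,M]$, where $M\ge2$;
\item[(A2)] $\beta_1,\dots,\beta_m$ vanish outside a common set $S$ of size $s$, and $\|\beta_k\|_2\le1$;
\item[(A3)] $\epsilon_k\sim\mathcal N(0,\sigma_k^2I)$ with $\sigma_k\le1$.
\end{enumerate}
Only $M$ and $s$ are known. Coefficients in $S$ may be zero or arbitrarily small, so $S$ need not be recoverable, and $\Sigma_k^{-1}$ need not be sparse. The target is $\betas=\frac1m\sum_k\beta_k$. Multiplying each $y_k$ by a number in $[-1,1]$ preserves the assumptions, so our upper bounds also cover weighted averages and contrasts between groups of machines. Throughout, $2\le s\le p/2$ and $p\ge5$. The constants $c,C$ and those implied by $\lesssim$ depend only on $M$, unless we say otherwise.

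The debiased lasso of \citet{javanmard2014} adds $U_k^T(y_k-X_k\hbeta_k)$ to a lasso estimator $\hbeta_k$, where $U_k^T=\frac1n\hat\Theta_kX_k^T$ is an approximate left inverse of $X_k$. For any $U_k\in\reals^{n\times p}$, set
\[
E_k:=U_k^TX_k-I,\qquad z_k:=U_k^Ty_k,\qquad \xi_k:=U_k^T\epsilon_k,
\]
so that
\begin{equation}
z_k=\beta_k+E_k\beta_k+\xi_k .
\label{eq:z}
\end{equation}
\citet{javanmard2014} make the entries of $E_k$ small. We ask the same of its small submatrices. Fix an integer $1\le g\le s$, and call a nonempty set $G\subset[p]$ with $|G|\le g$ a \emph{block}. There are at most $p^g$ blocks. The case $g=1$ suffices when $n\gtrsim s^2\log(mp)$.

\begin{definition}[Debiasing matrices]
Matrices $U_1,\dots,U_m$ that depend only on the designs are \emph{debiasing matrices} with parameters $(C_0,\mu,\bmu)$ if, for all $k\in[m]$, all blocks $G,G'$ and all $j,l\in[p]$,
\begin{enumerate}
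\item[(D1)] $\|(U_k)_{\cdot,G}\|_\op\le C_0/\sqrt n$;
\item[(D2)] $\|(E_k)_{G,G'}\|_\op\le\mu$;
\item[(D3)] $\bigl(\frac1m\sum_k(E_k)_{j,l}^2\bigr)^{1/2}\le\bmu$.
\end{enumerate}
\end{definition}

Condition (D3) is a group constraint of the kind used by \citet{liu2021}. It is the only one that couples the machines, and we need it only to get the sharp logarithmic factor in $\rho$.

\begin{lemma}
\label{lem:feasible}
Under (A1), there is a constant $C_0$ such that, when $n\ge C_0^2g\log(mp)$, debiasing matrices with
\begin{equation}
\mu=C_0\Bigl(\frac{g\log(mp)}{n}\Bigr)^{\frac12},\qquad
\bmu=C_0\Bigl(\frac{m+\log p}{N}\Bigr)^{\frac12}
\label{eq:mu}
\end{equation}
exist with probability at least $1-p^{-1}$. This remains true if the right sides of (D1)--(D3) are halved.
\end{lemma}

The constraints are convex and can be met with room to spare, so the ellipsoid method finds debiasing matrices in time polynomial in $N$ and $p^g$.

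We also need to recover the sum of the entries of a sparse vector from noisy block sums. Let $\Top_s$ keep the $s$ entries of a vector that are largest in absolute value, and set the others to zero. Given numbers $\alpha=(\alpha_G)$ indexed by blocks, solve a linear program to find
\[
\phi'\in\argmin_{\psi\in\reals^p}\max_G\Bigl|\alpha_G-\sum_{l\in G}\psi_l\Bigr|,
\qquad\text{and set}\qquad
\Sum(\alpha):=\sum_{l=1}^p\Top_s(\phi')_l .
\]
When $g=1$, $\Sum$ adds up the $s$ inputs of largest absolute value.

\begin{lemma}
\label{lem:sum}
Let $\phi\in\reals^p$ be $s$-sparse.
\begin{enumerate}
\item For any $\phi'\in\reals^p$, and for both the $\ell_1$ and the $\ell_2$ norm,
\[
\|\Top_s(\phi')-\phi\|\le3\max_{|J|\le s}\|(\phi'-\phi)_J\|.
\]
\item If $|\alpha_G-\sum_{l\in G}\phi_l|\le\delta$ for every block $G$, then $|\Sum(\alpha)-\sum_l\phi_l|\le\frac{24s}{g}\delta$.
\end{enumerate}
\end{lemma}

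\section{Recursive debiasing}

By \eqref{eq:z}, the bias of $\frac1m\sum_kz_{k,j}$ is $\frac1m\sum_k(E_k)_{j,\cdot}\,\beta_k$. This is not a function of $\betas$, because $E_k$ and $\beta_k$ vary together across machines. So it does not help to plug in a better estimate of $\betas$. We enlarge the problem instead, and estimate a whole family of weighted averages.

A \emph{weight} is a tuple $w=(w_1,\dots,w_m)$ of vectors in $\reals^p$. Let $w_G$ be $w$ with all coordinates outside $G$ set to zero, and define
\[
\ip w\beta:=\frac1m\sum_{k=1}^mw_k^T\beta_k,\qquad
\|w\|_*:=\max_G\Bigl(\frac1m\sum_{k=1}^m\|w_{k,G}\|_2^2\Bigr)^{\frac12}.
\]
Define $\ip wz$ and $\ip w\xi$ in the same way. The norm is a version for several machines of the $(\infty,l)$ norm in \citet[Appendix B]{lee2015}. The \emph{child} of $w$ at a block $G$ is the weight $w^G:=(E_k^Tw_{k,G})_{k\in[m]}$. By \eqref{eq:z} and (D2),
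\begin{equation}
\ip{w_G}\beta=\ip{w_G}z-\ip{w^G}\beta-\ip{w_G}\xi,
\qquad\|w^G\|_*\le\mu\|w\|_* .
\label{eq:child}
\end{equation}
The shared support enters as follows. For every weight $w$, the vector $\phi(w)\in\reals^p$ with entries
\[
\phi_l(w):=\frac1m\sum_{k=1}^mw_{k,l}\beta_{k,l}
\]
is $s$-sparse. Its block sums are the numbers $\ip{w_G}\beta$, and its total sum is $\ip w\beta$. So estimates for the children of $w$ yield an estimate for $w$:
\begin{equation}
F_0(w):=0,\qquad
F_{t+1}(w):=\Sum\Bigl(\bigl(\ip{w_G}z-F_t(w^G)\bigr)_G\Bigr).
\label{eq:F}
\end{equation}

To start the recursion, let $\cV$ be the set of vectors $v\in\reals^p$ that are supported on a block, have $\|v\|_2\le1$, and have entries in $\frac1{2g}\mathbf Z$. It contains the coordinate vectors $e_j$, and $|\cV|\le p^g(4g+1)^g\le p^{3g}$. Rounding towards zero moves a unit vector supported on a block by at most $\frac12$, so
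\begin{equation}
\|x_G\|_2\le2\max_{v\in\cV}|v^Tx|\quad\text{for all }x\in\reals^p\text{ and all blocks }G.
\label{eq:net}
\end{equation}
We identify $v\in\cV$ with the weight $(v,\dots,v)$, and write $v':=(E_k^Tv)_{k\in[m]}$ for its child at a block containing its support. For an integer $T\ge1$, let $\htheta(v):=\ip vz-F_{T-1}(v')$. The \emph{recursively debiased estimators of order $T$} are
\begin{equation}
\hbeta:=\bigl(\htheta(e_j)\bigr)_{j\in[p]},\qquad
\tbeta:=\Top_s\Bigl(\argmin_{x\in\reals^p}\max_{v\in\cV}|\htheta(v)-v^Tx|\Bigr).
\label{eq:est}
\end{equation}
The first is meant for inference and the second is sparse. For example, when $g=1$ and $T=2$,
\begin{equation}
\hbeta_j=\frac1m\sum_{k=1}^mz_{k,j}
-\Sum\Bigl(\Bigl(\frac1m\sum_{k=1}^m(E_k)_{j,l}\,z_{k,l}\Bigr)_{l\in[p]}\Bigr).
\label{eq:second}
\end{equation}

If $g=1$ and $\Sum$ added all its inputs, the recursion would average the Neumann series $z_k-E_kz_k+E_k^2z_k-\cdots$. Corrections of that type appear in higher-order influence functions \citep{robins2008}. A sparsified second-order correction for a single dataset is given by \citet{chetverikov2026}. When $p\gg n$, the terms of the plain series have rapidly growing variance. Recursion \eqref{eq:F} is stable because at every order it first averages over machines and then thresholds.

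\begin{lemma}
\label{lem:recursion}
Fix the designs and debiasing matrices with $\kappa:=24s\mu/g\le\frac12$, and let $W:=\frac1m\sum_k\xi_k$. Under (A3), there is an event of probability at least $1-p^{-1}$, determined by the noise, on which
\begin{align*}
\|\hbeta-\betas-W\|_\infty&\lesssim C_0s\bmu\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\sqrt s\,\bmu B\kappa^{T-1},\\
\|\tbeta-\betas\|_2&\lesssim C_0\Bigl(\frac{s\log p}{N}\Bigr)^{\frac12}+B\kappa^T .
\end{align*}
The bounds hold simultaneously for all $T\ge1$ and all $\beta_1,\dots,\beta_m$ with a common support of size $s$, where $B:=\max_k\|\beta_k\|_2$.
\end{lemma}

\begin{proof}
Let generation $0$ be $\cV$, and let generation $i+1$ consist of the children of generation $i$. All these weights depend only on the designs. By (D1), each $\ip{w_G}\xi$ is a centered Gaussian with variance at most $C_0^2\|w\|_*^2/N$. Set $\nu:=C_0(12g\log p/N)^{1/2}$, and consider the event that
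\begin{equation}
|\ip{w_G}\xi|\le(i+1)\nu\|w\|_*\quad\text{for all }i\ge0,\ w\text{ in generation }i,\text{ and blocks }G.
\label{eq:noise}
\end{equation}
There are at most $p^{(i+4)g}$ pairs $(w,G)$ in generation $i$, and each violates the bound with probability at most $2p^{-6(i+1)^2g}$. So \eqref{eq:noise} fails with probability at most $2\sum_{i\ge0}p^{-(i+2)g}\le p^{-1}$.

Assume \eqref{eq:noise}. Let $K:=24s/g$, so that $\kappa=K\mu$, and let $H:=(2s/g)^{1/2}B$. We claim that every $w$ in generation $i$ satisfies
\begin{equation}
|F_t(w)-\ip w\beta|\le\delta_{i,t}\|w\|_*,\qquad
\delta_{i,t}:=K\nu\sum_{a=0}^{t-1}(i+a+1)\kappa^a+H\kappa^t .
\label{eq:induction}
\end{equation}
The support is covered by $\lceil s/g\rceil\le2s/g$ blocks, so the case $t=0$ is the Cauchy--Schwarz inequality. Suppose the claim holds for $t$ and all $i$. By \eqref{eq:child} and \eqref{eq:noise}, the inputs of $\Sum$ in \eqref{eq:F} differ from the block sums of $\phi(w)$ by at most $((i+1)\nu+\mu\delta_{i+1,t})\|w\|_*$. By Lemma~\ref{lem:sum}, the error of $F_{t+1}(w)$ is at most $K$ times this. Since $K(i+1)\nu+\kappa\delta_{i+1,t}=\delta_{i,t+1}$, the claim follows.

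For $v\in\cV$, the weight $v'$ is in generation $1$. As $\sum_{a\ge0}(a+2)2^{-a}=6$, \eqref{eq:child} and \eqref{eq:induction} give
\begin{equation}
|\htheta(v)-v^T\betas-v^TW|=|\ip{v'}\beta-F_{T-1}(v')|\le(6K\nu+H\kappa^{T-1})\|v'\|_* .
\label{eq:root}
\end{equation}
For $v=e_j$, (D3) gives $\|v'\|_*\le\sqrt g\,\bmu$. This proves the first bound.

For any $v\in\cV$ we have $\|v'\|_*\le\mu$ and $|v^TW|\le\nu$. Hence
\[
|\htheta(v)-v^T\betas|\le\delta:=4\nu+\mu H\kappa^{T-1}.
\]
The minimizer $x$ in \eqref{eq:est} therefore satisfies $|v^T(x-\betas)|\le2\delta$ for all $v\in\cV$. By \eqref{eq:net}, $\|(x-\betas)_G\|_2\le4\delta$ for every block. Lemma~\ref{lem:sum} now gives
\[
\|\tbeta-\betas\|_2\le12(2s/g)^{\frac12}\delta=48(2s/g)^{\frac12}\nu+B\kappa^T . \qedhere
\]
\end{proof}

By \eqref{eq:mu}, the contraction factor $\kappa$ is of order $s(\log(mp)/(gn))^{1/2}$. It depends on $m$ only through a logarithm, and larger blocks make it smaller.

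\begin{theorem}
\label{thm:main}
Under (A1)--(A3), suppose $n\ge C_1s\log(mp)$, where $C_1:=(48C_0)^2$. Use debiasing matrices with the parameters \eqref{eq:mu}, and set
\[
g=\Bigl\lceil\frac{C_1s^2\log(mp)}{n}\Bigr\rceil,\qquad
T=1+\Bigl\lceil\frac{\log N}{2\log(1/\kappa)}\Bigr\rceil .
\]
Then, with probability at least $1-4p^{-1}$,
\begin{enumerate}
\item $\|\hbeta-\betas-W\|_\infty\lesssim\rho$, where, given the designs, $W$ is a centered Gaussian vector with $\Var(W_j)=m^{-2}\sum_k\sigma_k^2\|U_ke_j\|_2^2\lesssim1/N$;
\item $\|\hbeta-\betas\|_\infty\lesssim\bigl(\frac{\log p}{N}\bigr)^{\frac12}+\rho$;
\item $\|\tbeta-\betas\|_2\lesssim\bigl(\frac{s\log p}{N}\bigr)^{\frac12}$.
\end{enumerate}
The estimators can be computed in time $N^{O(1)}p^{O(gT)}$.
\end{theorem}

\begin{proof}
The condition on $n$ gives $g\le s$, so Lemma~\ref{lem:feasible} applies. The choice of $g$ gives $\kappa=24C_0s(\log(mp)/(gn))^{1/2}\le\frac12$, and the choice of $T$ gives $\kappa^{T-1}\le N^{-1/2}$. Since $B\le1$ and $s\bmu(\log p/N)^{1/2}=C_0\rho$, Lemma~\ref{lem:recursion} gives the first and third statements. The second follows because $\|W\|_\infty\le2C_0(\log p/N)^{1/2}$ with probability at least $1-2p^{-1}$. The recursion visits $p^{O(gT)}$ weights, and solves one linear program of size $p^{O(g)}$ for each.
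\end{proof}

\begin{remark}
\label{rem:time}
Since $T=O(\log N)$, the running time is $\exp(\tilde O(1+s^2/n))$. Suppose $s^2\log(mp)\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $n$ is large. Then $g=1$ and $T=O(\frac{\log N}{\varepsilon\log n})$. The running time is then polynomial whenever $m$ or $p$ is bounded by a fixed power of $n$.
\end{remark}

\begin{remark}
Let $V_j:=m^{-2}\sum_k\|U_ke_j\|_2^2$. The interval $\hbeta_j\pm(1.96\,V_j^{1/2}+C\rho)$ covers $\betas_j$ with probability at least $0.95-4p^{-1}$. When $m\ge\log p$ and $n\gg s^2\log p$, the term $\rho$ is $o(N^{-1/2})$.
\end{remark}

The estimator also has a one-shot version. Let $g=1$ and $\lambda:=C_0(\log(mp)/n)^{1/2}$. Each machine, on its own,
\begin{enumerate}
\item finds $U_k$ satisfying (D1) and (D2) with $\mu=\lambda$;
\item minimizes $\|x\|_1$ subject to $\|U_k^T(y_k-X_kx)\|_\infty\le2\lambda$, and forms a pilot $\check\beta_k$ by zeroing the entries of the solution that are at most $8\lambda$ in absolute value;
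\item replaces $z_k$ by $U_k^T(y_k-X_k\check\beta_k)$.
\end{enumerate}
The server computes \eqref{eq:est} and adds $\frac1m\sum_k\check\beta_k$. For this it needs only the averages over machines of the pilots and of the products $(E_k)_{j_0,j_1}\cdots(E_k)_{j_{t-1},j_t}z_{k,j_t}$ with $t<T$.

\begin{corollary}
\label{cor:oneshot}
Under (A1)--(A3), when $n\ge C_1s^2\log(mp)$, the one-shot estimator of order $T$ satisfies
\[
\|\hbeta-\betas\|_\infty\lesssim\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\lambda(24s\lambda)^T
\]
with probability at least $1-4p^{-1}$. The bound $\|\beta_k\|_2\le1$ in (A2) is not needed.
\end{corollary}

\begin{proof}
Here (D3) holds with $\bmu=\lambda$, and $\kappa=24s\lambda\le\frac12$. With probability at least $1-2p^{-1}$, $\|\xi_k\|_\infty\le2\lambda$ for all $k$, so $\beta_k$ is feasible in step 2. We follow the usual $\ell_\infty$ argument for the Dantzig selector \citep{lounici2008}. The error $h$ of the solution satisfies $\|h\|_1\le2\|h_S\|_1\le2s\|h\|_\infty$ and $\|h+E_kh\|_\infty\le4\lambda$. Thus $\|h\|_\infty\le4\lambda+2s\lambda\|h\|_\infty$, and $\|h\|_\infty\le8\lambda$.

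It follows that $\beta_k-\check\beta_k$ is supported on $S$, with entries at most $16\lambda$ in absolute value. These vectors depend on the noise, but Lemma~\ref{lem:recursion} holds for all coefficients simultaneously. We apply it to them with $B\le16\sqrt s\lambda$, and bound $\|W\|_\infty$ by \eqref{eq:noise}.
\end{proof}

For $T=1$ this is the estimator of \citet{lee2015} with a different pilot, and for $m\le p$ the bound is \eqref{eq:old}. In the same range, order $T$ attains the centralized rate for
\[
m\lesssim\Bigl(\frac{cn}{s^2\log p}\Bigr)^T .
\]
In particular, the second-order estimator \eqref{eq:second} squares the admissible number of machines. For one coefficient, it needs $O(p)$ numbers from each machine.

\section{The minimax rates}

We now show that the term $\rho$ cannot be improved. For $m=1$ this is a result of \citet{cai2017}, who hide a sparse confounder among the predictors. We use a confounder whose support is common to all the machines, but whose signs change from one machine to the next. The next section uses the same construction.

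Let $r:=\lfloor s/2\rfloor$, so that $r\ge s/3$. Take $2r$ disjoint cells in $\{2,\dots,p\}$, each of size $\lfloor(p-1)/(2r)\rfloor$. Let $J$ contain one uniformly random element from each of the first $r$ cells. Let $u$ be an $r$-sparse unit vector with nonnegative entries that vanishes on those $r$ cells, and write $\omega:=(J,u)$. Given $\omega$, let $v_k$ have independent uniform entries $\pm r^{-1/2}$ on $J$ and zeros elsewhere, independently for $k\in[m]$. For $a,b\in[0,\frac12]$, the samples $(x,y)$ on machine $k$ are centered Gaussian with
\[
\Var(y)=1,\qquad\Ex[xy]=av_k,\qquad\Sigma_k=I+b(uv_k^T+v_ku^T).
\]
Then
\[
\beta_k=\frac{a}{1-b^2}(v_k-bu),\qquad\sigma_k^2=1-\frac{a^2}{1-b^2}.
\]
So (A1)--(A3) hold for every realization, and
\begin{equation}
|u^T\betas|\ge ab .
\label{eq:sep}
\end{equation}
Let $P$ be the law of all the data, with $\omega$ and the signs integrated out. Let $Q$ be the law with $a=b=0$, under which the data are standard Gaussian and $\betas=0$. Let $P_\omega$ be the law of one machine's data given $\omega$, and let $L_\omega$ be its density with respect to the standard Gaussian law. Given $\omega$, the machines are independent.

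\begin{lemma}
\label{lem:kernel}
For $0\le i\le r$ and $\gamma\in[0,\frac12]$, let $\Psi_i(\gamma):=\Ex(1-\gamma Y_i/r)^{-n}$, where $Y_i$ is a sum of $i$ independent uniform signs.
\begin{enumerate}
\item $\Ex_Q[L_\omega L_{\omega'}]=\Psi_{|J\cap J'|}(a^2+b^2u^Tu')$.
\item $\Psi_i$ is a power series with nonnegative coefficients and constant term $1$. With $t:=n\gamma/r$, it satisfies $\Psi_i(\gamma)\le\exp(8i\min\{t,t^2\})$.
\item If $J,J'$ are independent, then $O:=|J\cap J'|$ satisfies $\Ex\,e^{\tau O}\le\exp(e^\tau s^2/p)$ for all $\tau\ge0$.
\end{enumerate}
\end{lemma}

Let $R_{\rm coef}$ be the infimum of the numbers $\delta$ for which some estimator satisfies $\Pr(|\hbeta_1-\betas_1|>\delta)\le\frac14$ for all parameters allowed by (A1)--(A3). The estimator may use all the data and unlimited computation. Define $R_\infty$ and $R_2$ in the same way for the $\ell_\infty$ and $\ell_2$ errors.

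\begin{theorem}
\label{thm:minimax}
Fix $\varepsilon>0$. Suppose $p\ge s^{2+\varepsilon}$ and $p$ is sufficiently large. For all $m,n\ge1$,
\[
R_{\rm coef}\gtrsim\min\{1,\rho\}.
\]
If in addition $n\ge8s$ and $N\ge s\log p$, then
\begin{enumerate}
\item $R_{\rm coef}\asymp N^{-\frac12}+\rho$;
\item $R_\infty\asymp\bigl(\frac{\log p}{N}\bigr)^{\frac12}+\rho$;
\item $R_2\asymp\bigl(\frac{s\log p}{N}\bigr)^{\frac12}$.
\end{enumerate}
All constants depend only on $M$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Take $u=e_1$ and $a^2=b^2=\gamma/2$, where $\gamma:=c\min\{1,\rho\}$ and $c\le\frac14$. Then $t=n\gamma/r\le3c\sqrt{(m+\log p)\log p}/m$. If $m\ge\log p$, this gives $mt^2\le18c^2\log p$. If $m<\log p$, it gives $mt\le5c\log p$. In both cases $8m\min\{t,t^2\}\le40c\log p$. By Lemma~\ref{lem:kernel},
\[
1+\chi^2(P,Q)=\Ex\,\Psi_O(\gamma)^m\le\Ex\,p^{40cO}\le\exp(s^2p^{40c-1}).
\]
For $c$ small enough in terms of $\varepsilon$, and $p$ large, the right side is less than $2$. The total variation distance between $P$ and $Q$ is then less than $\frac12$, so no test between them has both error probabilities at most $\frac14$. By \eqref{eq:sep}, $|\betas_1|\ge\gamma/2$ under $P$, while $\betas_1=0$ under $Q$. Hence $R_{\rm coef}\ge\gamma/4$, and the same bound holds for $R_\infty$ and $R_2$.

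Under the additional conditions, $\rho^2=\frac{s\log p}{N}\bigl(\frac sn+\frac{s\log p}{N}\bigr)\le2$, so $\min\{1,\rho\}\asymp\rho$. The other three terms are the classical lower bounds in the submodel with $\beta_k=\betas$, $\Sigma_k=I$ and $\sigma_k=1$. There the Kullback--Leibler divergence between two coefficient vectors is $N/2$ times their squared distance. The bounds follow from two points, from Fano's inequality for multiples of $e_1,\dots,e_p$, and from Fano's inequality for a packing of sparse vectors \citep{raskutti2011}.

The upper bounds are given by Theorem~\ref{thm:main} when $n\ge C_1s\log(mp)$, and by Theorem~\ref{thm:small} in Appendix~\ref{app:small} in the whole range.
\end{proof}

\begin{remark}
Comparing $\rho$ with the other terms shows when heterogeneity costs nothing. Assume $N\gg s\log p$.
\begin{enumerate}
\item The rate $N^{-\frac12}$ for one coefficient is attainable if and only if $n\gtrsim s^2\log p\,(1+\frac{\log p}{m})$.
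\item The $\ell_\infty$ rate $(\frac{\log p}{N})^{\frac12}$ is attainable if $n\ge4s^2(1+\frac{\log p}{m})$, and is not if $n\ll s^2(1+\frac{\log p}{m})$.
\item The $\ell_2$ rate $(\frac{s\log p}{N})^{\frac12}$ is attainable if $n\ge8s$, and is not if $n\ll s$.
\end{enumerate}
None of these conditions becomes stricter as $m$ grows. By contrast, \eqref{eq:old} needs $n\gtrsim ms^2\log^2p$ for the first rate and $n\gtrsim ms^2\log p$ for the second. In the proof, $\beta_{k,1}$ is the same on every machine, so $N^{-1/2}+\rho$ is also the minimax rate for a common effect.
\end{remark}

\section{The computational cost of heterogeneity}

If the $\beta_k$ are equal, the pooled lasso attains the centralized $\ell_2$ rate in polynomial time. If the $\Sigma_k$ are known, so does thresholding the unbiased estimator $\frac1N\sum_k\Sigma_k^{-1}X_k^Ty_k$. When neither is the case, Theorem~\ref{thm:main} needs time exponential in $s^2/n$. We show that this exponent is sharp in two restricted models of computation: low-degree polynomials \citep{kunisky2019} and statistical queries \citep{feldman2017}. In the second model we treat a machine's whole dataset as one sample, so a query asks for the mean of an arbitrary local statistic.

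\begin{theorem}
\label{thm:hard}
Let $s\le n$, and let $1\le D\le s/2$ be an integer. In the construction of Section 4, one can choose $a$, $b$ and the law of $u$ so that under $P$, almost surely,
\[
\|\betas\|_2\ge\frac1{21}\Bigl(\frac sN\Bigr)^{\frac12}\min\Bigl\{m^{\frac14},\frac{s}{\sqrt{nD}}\Bigr\},
\]
and the following statements hold.
\begin{enumerate}
\item Every polynomial $f$ of degree at most $2D$ in the pooled data satisfies
\[
(\Ex_Pf-\Ex_Qf)^2\le(e^{6s^2/p}-1)\Var_Q(f).
\]
\item Suppose $m\ge s^2$. For every function $f$ of one machine's data with $\Var_Q(f)\le1$, and every even $d$ with $2\le d\le D$,
\[
\Pr_\omega\bigl(|\Ex_{P_\omega}f-\Ex_Qf|>\sqrt{d/m}\,\bigr)\le2^{-d/2}e^{8s^2/p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Independently of $J$, pick one uniformly random element from each of the last $r$ cells, and let $u$ equal $r^{-1/2}$ on these elements. Set
\[
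a^2=\frac{r}{4n\sqrt m},\qquad b^2=\min\Bigl\{\frac14,\frac{a^2r}{D}\Bigr\}.
\]
Then $ab=\frac14(r/N)^{1/2}\min\{m^{1/4},r/\sqrt{nD}\}$, and \eqref{eq:sep} gives the bound on $\|\betas\|_2$. For independent $\omega,\omega'$, the variable $O':=r\,u^Tu'$ is an independent copy of $O$, and
\begin{equation}
\gamma:=a^2+b^2u^Tu'\le a^2(1+O'/D).
\label{eq:gamma}
\end{equation}

For the first statement, let $L:=dP/dQ$, and let $L^{(i)}$ be its Hermite component of degree $i$. Write $\Psi_O(x)^m=\sum_dc_d(O)x^d$, where $c_d(O)\ge0$ by Lemma~\ref{lem:kernel}. The Ornstein--Uhlenbeck operator with correlation $\sqrt x\in[0,1]$ multiplies $L^{(i)}$ by $x^{i/2}$. It also turns a Gaussian law with covariance $I+A$ into one with covariance $I+xA$, so it replaces $(a,b)$ by $(xa,xb)$. The computation \eqref{eq:det} in the proof of Lemma~\ref{lem:kernel} then gives
\[
\sum_ix^{i/2}\,\Ex_Q\bigl[(L^{(i)})^2\bigr]=\Ex\,\Psi_O(x\gamma)^m .
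\]
We compare coefficients and use \eqref{eq:gamma}:
\[
\sum_{i\le2D}\Ex_Q\bigl[(L^{(i)})^2\bigr]=\Ex\sum_{d\le D}c_d(O)\gamma^d
\le\Ex\bigl[(1+O'/D)^D\,\Psi_O(a^2)^m\bigr].
\]
Since $na^2/r=1/(4\sqrt m)$, Lemma~\ref{lem:kernel} bounds the right side by $\Ex\,e^{O'+O/2}\le e^{6s^2/p}$. As $L^{(0)}=1$, the statement follows from the Cauchy--Schwarz inequality.

For the second statement we use a moment argument, as in \citet{brennan2021}. We may assume $\Ex_Qf=0$. Let $\chi:=\Ex_Q[(L_\omega-1)(L_{\omega'}-1)]=\Psi_O(\gamma)-1\ge0$. The Cauchy--Schwarz inequality for $d$ independent datasets gives
\[
\Ex_\omega(\Ex_{P_\omega}f)^d=\Ex_Q\bigl[f^{\otimes d}\,\Ex_\omega(L_\omega-1)^{\otimes d}\bigr]\le(\Ex\,\chi^d)^{\frac12}.
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:gamma}, $\chi\le e^{\tau O}-1\le\tau Oe^{\tau O}$, where $\tau:=(1+O'/D)^2/(2m)$. Since $d\le D\le r$ and $O'\le r$, we have $d\tau\le s^2/(2m)\le1$. Also $\tau^d\le(2m)^{-d}e^{2O'}$ and $O^d\le d^de^O$. Therefore
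\[
\Ex\,\chi^d\le\Bigl(\frac d{2m}\Bigr)^d\Ex\,e^{2O+2O'}\le\Bigl(\frac d{2m}\Bigr)^de^{16s^2/p},
\]
and Markov's inequality completes the proof.
\end{proof}

To interpret the theorem, suppose $s^2\ll p$, $m\gg\log^2p$ and $D\ll s^2/(n\log p)$. Then $\|\betas\|_2\gg(s\log p/N)^{1/2}$ under $P$, so any estimator with the centralized $\ell_2$ rate distinguishes $P$ from $Q$. By the first statement, no polynomial of degree $2D$ separates the two laws by even a constant fraction of its standard deviation.

Now let $m\ge s^2$, and consider an algorithm that makes $o(2^{d/2})$ adaptive queries with values in $[-1,1]$ and tolerance $\sqrt{d/m}$. This tolerance is the order of the sampling error of $2^{d/2}$ simultaneous averages over the machines. By the second statement and a union bound, with high probability every query may be answered with its value under $Q$. So the algorithm cannot distinguish the two laws either.

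Both barriers lie at the exponent $s^2/n$ of Remark~\ref{rem:time}, up to logarithms. That they extend to all algorithms is a conjecture, which we do not prove. The same exponent governs sparse principal component analysis \citep{ding2024}. The idea of trading time for samples by enumerating small sets of coordinates comes from there.

\section{Summary and discussion}

We found the minimax rates for the average of many sparse regressions with a shared support and different, unknown designs. The limit on the number of machines in \citet{lee2015} comes from stopping after one debiasing step. Each further step multiplies the admissible number of machines by about $n/(s^2\log p)$, and at the minimax rates no limit remains. What remains are conditions on the local sample size. For estimation in $\ell_2$ norm it must be of order $s$, and for root-$N$ inference of order $s^2\log p$. In the restricted models of Section 5, efficient computation needs order $s^2$, up to logarithms.

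Three questions are left open. First, beyond second order our messages are longer than those of the averaged debiased lasso, and we do not know how much communication the minimax rates require. Second, when $s\ll n\ll s^2$, Theorem~\ref{thm:hard} suggests that polynomial-time estimators lose a polynomial factor, but we have not determined their best rate. Third, the recursion relies on the linearity of \eqref{eq:z}. In a generalized linear model the local estimators are biased even when $S$ is known, and that bias would have to be corrected as well.

\appendix
\section{Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
We show that $U_k=\frac1nX_k\Sigma_k^{-1}$ works. Let $x,x'$ be fixed unit vectors. Then $x^TE_kx'$ is an average of $n$ independent centered variables with bounded subexponential norm. By Bernstein's inequality,
\begin{equation}
\Pr(|x^TE_kx'|>t)\le2e^{-cnt^2},\qquad0\le t\le1.
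\label{eq:bernstein}
\end{equation}
The entries of $nU_kx$ are independent centered Gaussians with variance at most $M$, so $\Pr(\|U_kx\|_2>2\sqrt{M/n})\le e^{-n/2}$.

For each block, take a $\frac14$-net of its unit sphere with at most $9^g$ points. The operator norms in (D1) and (D2) are at most twice the corresponding maxima over the nets. The condition on $n$ gives $\mu\le1$. We take $t=\mu/4$ and a union bound over the machines and the at most $(9p)^{2g}$ pairs of net points. For $C_0$ large, (D1) and (D2) hold with halved right sides, with probability at least $1-\frac1{2p}$.

On this event $|(E_k)_{j,l}|=Z_k:=\min\{|(E_k)_{j,l}|,1\}$. By \eqref{eq:bernstein}, $\Ex\,e^{c'nZ_k^2}\le2$ for some constant $c'>0$. The $Z_k$ are independent, so
\[
\Pr\Bigl(c'n\sum_kZ_k^2>m\log2+4\log p\Bigr)\le p^{-4}.
\]
A union bound over $j,l$ gives (D3) with halved right side, for $C_0$ large.
\end{proof}

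\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $h:=\phi'-\phi$. Let $S$ be a set of size $s$ containing the support of $\phi$, and let $\hat S$ be the set kept by $\Top_s$. The sets $S\setminus\hat S$ and $\hat S\setminus S$ have the same size, so $\|\phi'_{S\setminus\hat S}\|\le\|\phi'_{\hat S\setminus S}\|=\|h_{\hat S\setminus S}\|$. Therefore
\[
\|\Top_s(\phi')-\phi\|\le\|h_{\hat S}\|+\|\phi_{S\setminus\hat S}\|
\le\|h_{\hat S}\|+\|h_{\hat S\setminus S}\|+\|h_{S\setminus\hat S}\|,
\]
which is the first statement.

For the second, the minimizer $\phi'$ fits $\alpha$ at least as well as $\phi$ does. So $|\sum_{l\in G}h_l|\le2\delta$ for every block. Splitting a block by the signs of $h$ gives $\|h_G\|_1\le4\delta$. Hence $\|h_J\|_1\le8s\delta/g$ whenever $|J|\le s$, and the first statement applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $A,A'$ be symmetric matrices with operator norm less than $1$. A Gaussian integral shows that the densities of $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with respect to $\mathcal N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Let $e_0$ denote the coordinate of the response. Given the signs, a sample $(y,x)$ has $A=hv^T+vh^T$, where $h:=ae_0+bu$. For two such matrices, possibly with different $a$ and $b$, both $h$ and $h'$ are orthogonal to both $v$ and $v'$. So $AA'=(v^Tv')hh'^T+(h^Th')vv'^T$, and
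\begin{equation}
\det(I-AA')^{-\frac12}=\bigl(1-(h^Th')(v^Tv')\bigr)^{-1}.
\label{eq:det}
\end{equation}
We raise this to the power $n$ and average over the signs. Since $r\,v^Tv'$ is a sum of $|J\cap J'|$ independent signs, the first statement follows.

The moments of $Y_i$ are nonnegative, and so are the coefficients of $\Psi_i$. Let $x:=\gamma Y_i/r=tY_i/n$, so that $|x|\le\frac12$. Then $(1-x)^{-n}\le e^{2n|x|}\le e^{2ti}$, which proves the bound when $t\ge\frac14$. When $t<\frac14$, we use $(1-x)^{-n}\le e^{nx+nx^2}$. The bounds $\Ex\,e^{\tau Y_i}\le e^{\tau^2i/2}$ and $\Ex\,e^{\tau Y_i^2}\le(1-2\tau i)^{-1/2}$ give
\[
\Psi_i(\gamma)\le\bigl(\Ex\,e^{2tY_i}\bigr)^{\frac12}\bigl(\Ex\,e^{2t^2Y_i^2/n}\bigr)^{\frac12}
\le e^{t^2i}\Bigl(1-\frac{4t^2i}{n}\Bigr)^{-\frac14}\le e^{3t^2i},
\]
because $4t^2i/n\le4t\gamma\le\frac12$.

Finally, $O$ is binomial with $r\le s/2$ trials. Each cell has at least $p/(2s)$ elements, so $\Ex\,O\le s^2/p$. The third statement follows from $\Ex\,e^{\tau O}\le\exp(e^\tau\,\Ex\,O)$.
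\end{proof}

\section{Fewer samples per machine}
\label{app:small}

Theorem~\ref{thm:main} needs $n\gtrsim s\log(mp)$. Exhaustive search removes the logarithm. The result covers machines that hold too little data to run a lasso, and it covers fixed $n$ with $m\to\infty$.

\begin{theorem}
\label{thm:small}
Under (A1)--(A3), when $n\ge8s$ and $N\ge s\log p$, there are estimators $\hbeta$ and $\tbeta$, computable in time $N^{O(1)}p^{O(s)}$, that satisfy statements 1--3 of Theorem~\ref{thm:main} with probability at least $1-Cp^{-1}$.
\end{theorem}

The estimators choose a model by the comparison principle of \citet{goldenshluger2011}. Let $\mathcal A$ be the collection of sets $A\subset[p]$ with $s\le|A|\le2s$, so that $|\mathcal A|\le p^{2s}$. Given estimates $\htheta_A$ in a normed space, one for each $A\in\mathcal A$, choose
\begin{equation}
\hat A\in\argmin_{|A|=s}\max_{|A'|=s}\|\htheta_{A\cup A'}-\htheta_A\|.
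\label{eq:select}
\end{equation}

\begin{lemma}
\label{lem:select}
If $\|\htheta_A-\theta\|\le\delta$ for every $A\in\mathcal A$ containing $S$, then $\|\htheta_{\hat A}-\theta\|\le3\delta$.
\end{lemma}

\begin{proof}
The criterion is at most $2\delta$ at $S$, and hence at $\hat A$. So $\htheta_{\hat A}$ is within $2\delta$ of $\htheta_{\hat A\cup S}$, which is within $\delta$ of $\theta$.
\end{proof}

For a given $A$, the submatrix $X_{k,A}$ may be badly conditioned on a few machines. Let $\zeta_k(A):=n\|X_{k,A}^\dagger\|_\op^2/(4e^2M)$ and $\eta:=s\log p/N$. Let $i^*$ be the smallest integer $i\ge1$ with $e^{-in/8}\le\eta$. We call machine $k$ \emph{regular for $A$} if $\zeta_k(A)\le e^{i^*}$.

\begin{lemma}
\label{lem:regular}
With probability at least $1-p^{-1}$, for every $A\in\mathcal A$, the fraction of machines that are not regular for $A$ is at most $43\eta$, and
\[
\frac1m\sum_k\zeta_k(A)\,\mathbf 1\{e<\zeta_k(A)\le e^{i^*}\}\lesssim\frac1n .
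\]
\end{lemma}

\begin{proof}
Let $Z$ be an $n\times d$ standard Gaussian matrix with $2\le d\le n-4$. By \citet[Proposition 10.4]{halko2011},
\[
\Pr\Bigl(\|Z^\dagger\|_\op\ge\frac{e\sqrt n}{n-d+1}\,t\Bigr)\le t^{-(n-d+1)}\quad\text{for }t\ge1.
\]
Since $|A|\le n/2$, this gives $\Pr(\zeta_k(A)>e^i)\le e^{-in/4}$. A binomial variable with mean at most $\pi$ exceeds $x\ge\pi$ with probability at most $(e\pi/x)^x$. Take $\pi=me^{-in/4}$ and $x=m(e^{1-in/8}+40\eta)$. The probability that more than $x$ machines have $\zeta_k(A)>e^i$ is then at most $e^{-inx/8}\le p^{-5si}$.

By a union bound over $i\ge1$ and $A\in\mathcal A$, with probability at least $1-p^{-1}$, the fraction of such machines is always at most $e^{1-in/8}+40\eta$. This is at most $43\eta$ for $i=i^*$, and at most $43e^{-in/8}$ for $i<i^*$. Since $n\ge16$, the sum in the lemma is at most $43\sum_{i\ge1}e^{i+1-in/8}\lesssim e^{-n/16}\lesssim1/n$.
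\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We work on the event of Lemma~\ref{lem:regular}, and start with $\tbeta$. Let $\htheta_A:=\frac1m\sum_kX_{k,A}^\dagger y_k$, where the sum is over the machines regular for $A$ and the result is padded with zeros. Suppose $A\supset S$. The omitted machines contribute at most $43\eta\lesssim\sqrt\eta$ to $\|\htheta_A-\betas\|_2$. Given the designs, the rest of the error is a centered Gaussian vector in at most $2s$ dimensions. By Lemma~\ref{lem:regular}, its covariance has operator norm at most $C/N$. By Gaussian concentration and a union bound over $\mathcal A$, $\|\htheta_A-\betas\|_2\lesssim\sqrt\eta$ for all $A\supset S$, with probability at least $1-p^{-1}$. Lemma~\ref{lem:select} gives statement 3 for $\tbeta:=\htheta_{\hat A}$.

For $\hbeta$ we need matrices that satisfy (D1) with $g=1$ and (D3) with $\bmu^2=C(m+\log p)/N$. We first show that they exist. Fix $k$ and $j$, and let $\tau:=(\Sigma_k^{-1})_{j,j}\le M$ and $q:=X_k\Sigma_k^{-1}e_j$. Take
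\[
U_ke_j=\frac qn\,\mathbf 1\{\|q\|_2^2\le2n\tau\},
\]
which has squared norm at most $2M/n$. Column $l$ of $X_k$ equals $\mathbf 1\{l=j\}q/\tau+q_l$, where $q_l$ is independent of $q$ and has independent centered Gaussian entries of variance at most $M$. Hence
\[
(E_k)_{j,l}=\mathbf 1\{l=j\}\Bigl(\frac{\|q\|_2^2}{n\tau}\mathbf 1\{\|q\|_2^2\le2n\tau\}-1\Bigr)+(U_ke_j)^Tq_l .
\]
The first term lies in $[-1,1]$, and exceeds $t<1$ in absolute value with probability at most $2e^{-nt^2/8}$. The second is conditionally Gaussian with variance at most $2M^2/n$. So $\Ex\exp(cn(E_k)_{j,l}^2)\le2$, and (D3) follows with probability at least $1-p^{-1}$ as in the proof of Lemma~\ref{lem:feasible}.

Now choose any such matrices using only the designs. Fix $j$, and let $u_k:=U_ke_j$ and $d_k:=X_k^Tu_k-e_j=E_k^Te_j$. If machine $k$ is regular for $A$, let
\[
u_k(A):=u_k-(X_{k,A}^\dagger)^Td_{k,A},
\]
so that $X_{k,A}^Tu_k(A)=(e_j)_A$. Otherwise let $u_k(A):=0$. The subtracted vector is the projection of $u_k$ on the range of $X_{k,A}$, minus $(X_{k,A}^\dagger)^T(e_j)_A$. Therefore
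\[
n\|u_k(A)-u_k\|_2^2\lesssim
\begin{cases}
\|d_{k,A}\|_2^2&\text{if }\zeta_k(A)\le e,\\
\zeta_k(A)&\text{if }e<\zeta_k(A)\le e^{i^*},\\
1&\text{otherwise.}
\end{cases}
\]
By (D3) and Lemma~\ref{lem:regular}, the average of the left side over $k$ is at most of order $s\bmu^2+\frac1n+\eta\lesssim s\bmu^2$.

Let $\htheta_A:=\frac1m\sum_ku_k(A)^Ty_k$. For $A\supset S$,
\[
\htheta_A-\betas_j-W_j=\frac1m\sum_k(u_k(A)-u_k)^T\epsilon_k-\frac1m\sum_{k\text{ not regular}}\beta_{k,j}.
\]
The last term is at most $43\eta\le43\rho$ in absolute value. Given the designs, the first is a centered Gaussian with variance at most $Cs\bmu^2/N$. By a union bound over $j$ and $A$, with probability at least $1-p^{-1}$, it is always at most $Cs\bmu(\log p/N)^{1/2}\lesssim\rho$ in absolute value. We set $\hbeta_j:=\htheta_{\hat A}$, with $\hat A$ chosen by \eqref{eq:select} separately for each $j$. Lemma~\ref{lem:select} with $\theta=\betas_j+W_j$ gives statement 1, and statement 2 follows as before.
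\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Battey et al.(2018)]{battey2018}
Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. \emph{Ann. Statist.} \textbf{46}.

\bibitem[Bellec and Romon(2021)]{bellec2021}
Bellec, P. C. and Romon, G. (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828.

\bibitem[Brennan et al.(2021)]{brennan2021}
Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. In \emph{Conference on Learning Theory}.

\bibitem[Cai and Guo(2017)]{cai2017}
Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} \textbf{45}.

\bibitem[Cai et al.(2022)]{cai2022}
Cai, T., Liu, M. and Xia, Y. (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. \emph{J. Amer. Statist. Assoc.} \textbf{117}.

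\bibitem[Chamberlain(1992)]{chamberlain1992}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} \textbf{60}.

\bibitem[Chetverikov et al.(2026)]{chetverikov2026}
Chetverikov, D., S{\o}rensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased lasso. arXiv:2603.20134.

\bibitem[Ding et al.(2024)]{ding2024}
Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} \textbf{24}.

\bibitem[Feldman et al.(2017)]{feldman2017}
Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} \textbf{64}.

\bibitem[Goldenshluger and Lepski(2011)]{goldenshluger2011}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} \textbf{39}.

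\bibitem[Halko et al.(2011)]{halko2011}
Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} \textbf{53}.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} \textbf{15}.

\bibitem[Jordan et al.(2019)]{jordan2019}
Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} \textbf{114}.

\bibitem[Kunisky et al.(2019)]{kunisky2019}
Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Lee et al.(2015)]{lee2015}
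Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2015). Communication-efficient sparse regression: a one-shot approach. arXiv:1503.04337.

\bibitem[Liu et al.(2021)]{liu2021}
Liu, M., Xia, Y., Cho, K. and Cai, T. (2021). Integrative high dimensional multiple testing with heterogeneity under data sharing constraints. \emph{J. Mach. Learn. Res.} \textbf{22}.

\bibitem[Lounici(2008)]{lounici2008}
Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.} \textbf{2}.

\bibitem[Lounici et al.(2011)]{lounici2011}
Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} \textbf{39}.

\bibitem[Maity et al.(2022)]{maity2022}
Maity, S., Sun, Y. and Banerjee, M. (2022). Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. \emph{J. Mach. Learn. Res.} \textbf{23}. arXiv:1912.11928.

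\bibitem[Mitra and Zhang(2016)]{mitra2016}
Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. \emph{Electron. J. Stat.} \textbf{10}.

\bibitem[Pesaran and Smith(1995)]{pesaran1995}
Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{J. Econometrics} \textbf{68}.

\bibitem[Raskutti et al.(2011)]{raskutti2011}
Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} \textbf{57}.

\bibitem[Robins et al.(2008)]{robins2008}
Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

\bibitem[Wang et al.(2017)]{wang2017}
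Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. In \emph{International Conference on Machine Learning}.

\end{thebibliography}
\end{document}
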